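# Minimal Time Functions with Constant or Maximal Clarke Subdifferential

Claude

*Autonomous unpublished manuscript*

Given a nonempty bounded convex set $F$ of velocities in a separable Banach space, we determine the sets which occur as the constant value, outside the target, of the Clarke subdifferential of a locally Lipschitz minimal time function. They are exactly the weak\* closures of the nonempty bounded convex sets on which the support function of $-F$ equals one. In particular, a separable space carries a distance function whose Clarke subdifferential is identically the dual ball if and only if its norm is octahedral. In an arbitrary Banach space $X$, and among closed bounded convex sets $F$ with $0\in\operatorname{int}F$, the Clarke subdifferential can be maximal everywhere outside the target for some $F$ if and only if $X$ is not reflexive, and for some symmetric $F$ if and only if $X$ contains $\ell_1$. When $X$ is separable, $F$ can be taken Gâteaux smooth in both cases.

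Keywords: Minimal time function, distance function, Clarke subdifferential, octahedral norm, reflexivity, Daugavet property.

2020 Mathematics Subject Classification: 49J52, 46B20, 46B10, 46B03.

## 1. Introduction

Hantoute and Zakaryan [15], following Cibulka and Fabian [6], have estimated the Clarke subdifferential of an infimal convolution on a Banach space $X$ by the subdifferentials of the data at a minimizer. Their main application concerns the minimal time function

$$T(x):=\inf\{t\ge 0:\ \Omega\cap(x+tF)\neq\emptyset\} \tag{1}$$

of a closed target $\Omega$ and a set of velocities $F$. Reflexivity is not required in [15], but the formulas suppose either that the infimum is attained or that one of the data is uniformly Gâteaux differentiable. The second hypothesis is classical for distance functions [2, 21]. This leaves the question of what the Clarke subdifferential $\partial_CT$ can be when neither hypothesis holds.

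For general Lipschitz functions there is no restriction on constant subdifferentials. Most nonexpansive functions have the dual ball as their Clarke subdifferential at every point (Borwein and Wang [5]). On a separable space, every nonempty weak\* compact convex set is a constant Clarke subdifferential (Borwein, Moors and Wang [4]). Minimal time functions are far more rigid, because they decrease at unit rate all the way to the target. Nonsmooth norms can produce distance functions whose Clarke subdifferential is not minimal [3], but we know of no earlier distance function whose Clarke subdifferential is the dual ball on an open set.

In this paper we describe all constant Clarke subdifferentials of minimal time functions, for $X$ separable and $F$ nonempty, bounded and convex, with no interiority condition. A nonempty weak\* compact convex set $K$ occurs outside some target if and only if it is the weak\* closure of a convex subset of

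$$E_F:=\{x^*\in X^*:\ \sup_{v\in -F}\langle x^*,v\rangle=1\}. \tag{2}$$

For distance functions $E_F$ is the dual sphere. In reflexive spaces the closure stays inside $E_F$. In other spaces it can be much larger.

We next consider closed bounded convex sets $F$ with $0\in\operatorname{int}F$. Then $\partial_CT(x)$ is always contained in $-F^\circ$, where $F^\circ$ is the polar set, and we ask when equality can hold at every point outside the target. For separable $X$ the answer is a one-sided version of Godefroy's octahedrality [12]. For $X$ of any density we obtain two characterizations: equality is possible for some $F$ exactly when $X$ is not reflexive, and for some symmetric $F$ exactly when $X$ contains $\ell_1$. Thus on $c_0$ it occurs for a minimal time function, but not for a distance function in any equivalent norm. In separable spaces these sets $F$ can be chosen Gâteaux smooth, so smoothness without uniformity or attainment gives no improvement of the trivial bound $-F^\circ$. We also characterize the separable spaces with the Daugavet property in these terms.

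Section 2 fixes the notation. The description of constant subdifferentials is Theorem 3.4 in Section 3. Maximal subdifferentials are treated in Section 4, whose main results are Theorems 4.1 and 4.4. In Section 5 we show that, in a separable space with an octahedral norm, every feasible point of a typical location problem is Clarke stationary.

## 2. Notations and preliminary results

Throughout, $X\ne\{0\}$ is a real Banach space, and $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of $X$ and $X^*$. We write $B(x,\rho)$ for an open ball, $d_A$ for the distance function of $A\subset X$, and $\sigma_K(h):=\sup_{x^*\in K}\langle x^*,h\rangle$ for the support function of $K\subset X^*$. A *target* is a nonempty closed subset of $X$. The set $F$ is always nonempty, and $T$ is given by (1). Thus $T(x)$ is the infimum of the $r\geq0$ such that $x-rv\in\Omega$ for some $v\in-F$.

For a locally Lipschitz function $\varphi$ on an open set $U$, the *upper Dini* and the *Clarke* directional derivatives are

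$$\varphi^+(x;h):=\limsup_{t\downarrow0}\frac{\varphi(x+th)-\varphi(x)}t,\qquad \varphi^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+th)-\varphi(y)}t .$$

The *Clarke subdifferential* $\partial_C\varphi(x)$ is the nonempty weak\* compact convex set with support function $\varphi^\circ(x;\cdot)$. The support function of the *Michel-Penot subdifferential* $\partial_{MP}\varphi(x)$ lies between $\varphi^+(x;\cdot)$ and $\varphi^\circ(x;\cdot)$. The function $\varphi^\circ(\cdot\,;h)$ is upper semicontinuous [7, Proposition 2.1.1]. If $U$ is convex and $\partial_C\varphi(x)\subset K$ on $U$, then Lebourg's mean value theorem [7, Theorem 2.3.7] gives

$$\varphi(x')-\varphi(x)\le\sigma_K(x'-x)\quad\text{for all }x,x'\in U. \tag{3}$$

**Lemma 2.1.** *Let $x\in X$, $v\in-F$ and $t\ge0$.*

(i) *If $x-rv\in\Omega$ and $t\le r$, then $T(x-tv)\le r-t$.*

(ii) *If $F$ is convex, then $T(x+tv)\le T(x)+t$.*

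**Proof.** For (i), observe that $(x-tv)-(r-t)v\in\Omega$. For (ii), if $x-rw\in\Omega$ with $w\in-F$ and $r\geq 0$, then $(x+tv)-(tv+rw)\in\Omega$ and $tv+rw\in(t+r)(-F)$. $\square$

We call $F$ a *body* if it is closed, bounded and convex and $0\in\operatorname{int}F$. We then denote its Minkowski functional by $\rho_F$ and put

$$g(x):=\rho_F(-x),\qquad F^\circ:=\{x^*\in X^*:\ \langle x^*,v\rangle\le1\ \text{ for all }v\in F\}.$$

In this case $g=\sigma_{-F^\circ}$, the set $E_F$ is the boundary of $-F^\circ$, and $T(x)=\inf_{y\in\Omega}g(x-y)$. Hence $T(x')-T(x)\le g(x'-x)$, and

$$\partial_CT(x)\subset-F^\circ\quad\text{for all }x\in X. \tag{4}$$

**Definition 2.2.** Let $F$ be a body. We say that:

(i) a target $\Omega\ne X$ is *saturated* for $F$ if $\partial_CT(x)=-F^\circ$ for every $x\notin\Omega$;

(ii) $F$ is *octahedral* if for every finite set $H\subset X$ and every $\varepsilon>0$ there is $v\in F$ such that

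$$\rho_F(h+v)\ge\rho_F(h)+1-\varepsilon\quad\text{for all }h\in H.$$

The first term is borrowed from [9]. For $F=\mathbb B$, condition (ii) is one of the equivalent definitions of an octahedral norm; see [12, 14]. Godefroy [12] proved that $X$ has an equivalent octahedral norm if and only if it contains an isomorphic copy of $\ell_1$ (see also [11, Theorem III.2.5]). When $F$ is not symmetric, (ii) says nothing about $\rho_F(h-v)$.

## 3. Constant subdifferentials of the minimal time function

For a nonempty weak\* compact convex set $K\subset X^*$ we consider the following condition.

**(O)** One has $\sigma_K\le1$ on $-F$, and for every finite set $H\subset X$ and every $\varepsilon>0$ there is $v\in-F$ such that

$$\sigma_K(h+v)\ge\sigma_K(h)+1-\varepsilon\quad\text{for all }h\in H. \tag{5}$$

We first show that (O) is necessary, in any Banach space.

**Proposition 3.1.** *Let $F$ be bounded and convex. Assume that $T$ is finite and locally Lipschitz on a nonempty open set $U\subset X\setminus\Omega$, and that $\partial_CT(x)=K$ for all $x\in U$. Then* (O) *holds. Moreover, the vector $v$ in* (5) *can be chosen so that $x-rv\in\Omega$ for some $x\in U$ and some $0<r<T(x)+\varepsilon$.*

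**Proof.** By Lemma 2.1(ii), $\sigma_K(v)=T^\circ(x;v)\le1$ for $x\in U$ and $v\in-F$.

We may suppose that $U=B(x_0,3\rho)$. Let $H=\{h_1,\dots,h_n\}$ and choose $R\geq\rho$ with $F\cup H\subset R\mathbb B$. Starting from $V_0:=B(x_0,\rho)$, we define nonempty open sets $V_0\supset V_1\supset\dots\supset V_n$ as follows. Since $T^\circ(\cdot\,;h_i)=\sigma_K(h_i)$ on $V_{i-1}$, there is $t_i\in(0,\rho/R)$ for which the open set

$$V_i:=\big\{x\in V_{i-1}:\ T(x+t_ih_i)-T(x)>t_i\big(\sigma_K(h_i)-\tfrac\varepsilon2\big)\big\}$$

is nonempty. Fix $x\in V_n$, and take $v\in-F$ and $r\geq0$ such that

$$x-rv\in\Omega,\qquad r<T(x)+\tfrac\varepsilon2\min_it_i .$$

In particular $r<T(x)+\varepsilon$. As $\Omega\cap U=\emptyset$, we have $rR\ge2\rho$, so $r>t_i$ for every $i$. Lemma 2.1(i) gives

$$T(x-t_iv)\le r-t_i<T(x)-t_i\big(1-\tfrac\varepsilon2\big).$$

Both $x+t_ih_i$ and $x-t_iv$ belong to $U$. Therefore, by (3),

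$$t_i\,\sigma_K(h_i+v)\ge T(x+t_ih_i)-T(x-t_iv)>t_i\big(\sigma_K(h_i)+1-\varepsilon\big),$$

which is (5). $\square$

The next lemma turns the approximate condition (O) into an exact one. For norms it is related to two known facts: a separable octahedral space has an $L$-orthogonal element in its bidual [13], and the dual of an octahedral space is not strictly convex [18].

**Lemma 3.2.** *Let $X$ be separable and assume* (O). *Then there are sequences $(\mu_j)_j\subset K$ and $(v_n)_n\subset-F$ such that*

$$\sup_j\langle\mu_j,x\rangle=\sigma_K(x)\ \text{ for all }x\in X,\qquad \lim_{n\to\infty}\langle\mu_j,v_n\rangle=1\ \text{ for all }j.$$

**Proof.** Let $(x_j)_j$ be a sequence all of whose tails are dense in $X$. Choose $v_n$ inductively by applying (5) with $\varepsilon=2^{-n}$ to the vectors $x_j+\sum_{i=j}^{n-1}v_i$, $1\le j\le n$. Adding the resulting inequalities, we get for $j\le n$

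$$\sigma_K\Big(x_j+\sum_{i=j}^nv_i\Big)\ge\sigma_K(x_j)+(n-j+1)-2^{1-j}.$$

A functional $\mu\in K$ at which the supremum on the left is attained satisfies

$$\big(\sigma_K(x_j)-\langle\mu,x_j\rangle\big)+\sum_{i=j}^n\big(1-\langle\mu,v_i\rangle\big)\le2^{1-j}. \tag{6}$$

Each term on the left of (6) is nonnegative on $K$. Hence, for fixed $j$, the nonempty weak\* compact subsets of $K$ defined by (6) decrease with $n$. Let $\mu_j$ belong to all of them. Then the series $\sum_{i\ge j}(1-\langle\mu_j,v_i\rangle)$ converges, which gives the second assertion. The first follows from $\langle\mu_j,x_j\rangle\ge\sigma_K(x_j)-2^{1-j}$, the boundedness of $K$ and the choice of $(x_j)_j$. $\square$

We now construct targets. As in [4, 5] we use the Baire category theorem. The point is to find a complete space of functions which leaves room for local perturbations and whose members all yield minimal time functions. The subspace $Y$ below is needed only for nonseparable $X$.

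**Proposition 3.3.** *Let $Y$ be a closed separable subspace of $X$, let $c>0$, let $(\mu_j)_j$ be a bounded sequence in $X^*$, and put*

$$s(x):=\sup_j\langle\mu_j,x\rangle+c\,d_Y(x).$$

*Assume that $s\le1$ on $-F$, and that some sequence $(v_n)_n\subset Y\cap(-F)$ satisfies $\lim_n\langle\mu_j,v_n\rangle=1$ for every $j$. Then for each $\varepsilon>0$ there is a target $\Omega\neq X$ such that:*

(i) $\{\mu_1\le-\varepsilon\}\subset\Omega\subset\{\mu_1\le\varepsilon\}$*;*

(ii) *$T$ is Lipschitz on $X$, and $T^\circ(x;\cdot)=s$ for every $x\notin\Omega$;*

(iii) *$T^+(x;\cdot)=s$ for every $x$ in a dense $G_\delta$ subset of $X\setminus\Omega$.*

**Proof.** The sublinear functions $s_k:=\max_{j\le k}\mu_j+c\,d_Y$ increase pointwise to $s$ and have a common Lipschitz constant $L$. The functions $u\colon X\to\mathbb R$ with $u-\mu_1$ bounded form a complete metric space for the uniform distance. Let $\mathscr L_k$ consist of those which satisfy

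$$u(x')-u(x)\le s_k(x'-x)\quad\text{for all }x,x'\in X.$$

These sets increase with $k$ and contain $\mu_1$. Let $\mathscr L$ be the closure of their union.

*Step 1. If $u\in\mathscr L$ and $\Omega:=\{u\le0\}$, then $T=\max\{u,0\}$.*

For $u\in\mathscr L_k$ and $t\in\mathbb R$ we have

$$-s_k(tv_n)\le u(x-tv_n)-u(x)\le s_k(-tv_n),$$

and both bounds tend to $-t$ as $n\to\infty$. Passing to uniform limits, every $u\in\mathscr L$ satisfies

$$u(x')-u(x)\le s(x'-x),\qquad \lim_{n\to\infty}u(x-tv_n)=u(x)-t \tag{7}$$

for all $x,x'\in X$ and $t\in\mathbb R$. In particular $u$ is Lipschitz, and $\Omega$ is a target different from $X$. If $x-tv\in\Omega$ with $t\ge0$ and $v\in-F$, then $u(x)\le u(x-tv)+t\,s(v)\le t$. Conversely, if $t>\max\{u(x),0\}$, then $x-tv_n\in\Omega$ for large $n$. This proves the claim.

*Step 2. There are nonempty sets $D_m\subset X$ $(m\in\mathbb N)$ with dense union, and numbers $\delta_m>0$, such that $d_Y(a-b)\ge\delta_m$ for distinct $a,b\in D_m$.*

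For $i\in\mathbb N$ let $N_i\subset X$ be maximal among the sets whose distinct points satisfy $d_Y(a-b)\ge1/i$. Let $Q$ be a countable dense subset of $Y$. Given $x\in X$, maximality yields $a\in N_i$ with $d_Y(x-a)<1/i$, and then $\|x-a-y\|<1/i$ for some $y\in Q$. So it suffices to enumerate the sets $y+N_i$, with $y\in Q$ and $i\in\mathbb N$.

*Step 3.* For $u\in\mathscr L$, $x\in X$ and $t>0$ put

$$q_k(u,x,t):=\inf_{h\in\mathbb B}\Big(\frac{u(x+th)-u(x)}t-s_k(h)\Big).$$

Let $\mathscr G_{m,k}$ be the set of $u\in\mathscr L$ such that $\inf_{a\in D_m}q_k(u,a,t)>-1/k$ for some $t\in(0,1/k)$. This set is open in $\mathscr L$. We claim that it is dense.

Take $u\in\mathscr L_j$ with $j\ge k$, let $\theta\in(0,1)$, and put $w:=(1-\theta)u+\theta\mu_1$. Since $\mu_1\le s_j-c\,d_Y$,

$$w(x')-w(x)\le s_j(x'-x)-\theta c\,d_Y(x'-x)\quad\text{for all }x,x'\in X. \tag{8}$$

Define

$$\tilde u(x):=\min\Big\{w(x),\ \inf_{b\in D_m}\big(w(b)-\theta+s_j(x-b)\big)\Big\}.$$

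By (8), $w-\theta\le\tilde u\le w$. The inequality defining $\mathscr L_j$ is preserved under real-valued infima, so $\tilde u\in\mathscr L_j$. Moreover,

$$\sup|\tilde u-u|\le\theta\,\big(1+\sup|u-\mu_1|\big).$$

Choose $t\in(0,1/k)$ with $2Lt\le\theta\min\{1,c\delta_m\}$, and let $a\in D_m$ and $\|z\|\le t$. Then

$$w(a+z)\ge w(a)-Lt\ge w(a)-\theta+s_j(z).$$

For $b\in D_m\setminus\{a\}$, inequality (8) gives

$$w(b)+s_j(a+z-b)\ge w(b)+s_j(a-b)-Lt\ge w(a)+\theta c\delta_m-Lt\ge w(a)+s_j(z).$$

Hence $\tilde u(a+z)=w(a)-\theta+s_j(z)$. As $s_j\ge s_k$, we get $q_k(\tilde u,a,t)\ge0$ for all $a\in D_m$, so $\tilde u\in\mathscr G_{m,k}$. Letting $\theta\downarrow0$ proves the claim.

*Step 4.* By Baire's theorem there is $u\in\bigcap_{m,k}\mathscr G_{m,k}$ with $\sup|u-\mu_1|\le\varepsilon$. Then $\Omega:=\{u\le0\}$ satisfies (i). The sets

$$O_k:=\{x\in X:\ q_k(u,x,t)>-1/k\ \text{ for some }t\in(0,1/k)\}$$

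are open because $u$ is Lipschitz, and dense because they contain every $D_m$. For $x\in\bigcap_kO_k$ and $h\in\mathbb B$ we have $u^+(x;h)\ge\lim_ks_k(h)=s(h)$. By (7) and positive homogeneity, $u^+(x;\cdot)=u^\circ(x;\cdot)=s$ at these points. By (7) and upper semicontinuity, $u^\circ(x;\cdot)=s$ at every point of $X$. Since $T=\max\{u,0\}$ coincides with $u$ on the open set $X\setminus\Omega$, assertions (ii) and (iii) follow. $\square$

**Theorem 3.4.** *Let $X$ be separable, let $F\subset X$ be nonempty, bounded and convex, and let $K\subset X^*$ be nonempty, weak\* compact and convex. The following assertions are equivalent:*

(i) *there is a target $\Omega\ne X$ such that $T$ is Lipschitz on $X$ and $\partial_CT(x)=K$ for every $x\notin\Omega$;*

(ii) *there are a target $\Omega$ and a nonempty open set $U\subset X\setminus\Omega$ on which $T$ is finite and locally Lipschitz and $\partial_CT=K$;*

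(iii) *condition* (O) *holds;*

(iv) *$K$ is the weak\* closure of a convex subset of $E_F$.*

*In this case the target in* (i) *can be chosen so that $T^+(x;\cdot)=\sigma_K$, and hence $\partial_{MP}T(x)=K$, on a dense $G_\delta$ subset of $X\setminus\Omega$.*

**Proof.** The implication (i) $\Rightarrow$ (ii) is clear, and (ii) $\Rightarrow$ (iii) is Proposition 3.1.

(iii) $\Rightarrow$ (iv). Take $(\mu_j)_j$ and $(v_n)_n$ from Lemma 3.2, and let $A$ be the convex hull of the $\mu_j$. Each $\mu\in A$ satisfies $\mu\le1$ on $-F$ and $\langle\mu,v_n\rangle\to1$, so $A\subset E_F$. Since $\sigma_A=\sigma_K$, the weak\* closure of $A$ is $K$.

(iv) $\Rightarrow$ (i). Let $A\subset E_F$ be convex and weak\* dense in $K$. As $K$ is weak\* compact and metrizable, some sequence $(\mu_j)_j\subset A$ is weak\* dense in $K$. The mean of $\mu_1,\dots,\mu_n$ belongs to $E_F$, so there is $v_n\in-F$ with

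$$\sum_{j=1}^n\big(1-\langle\mu_j,v_n\rangle\big)<\frac1n .$$

The terms of this sum are nonnegative, and therefore $\langle\mu_j,v_n\rangle\to1$ for every $j$. Proposition 3.3 applies with $Y=X$ and $s=\sigma_K$. It gives (i) and the last statement. $\square$

**Remark 3.5.** The implication (iv) $\Rightarrow$ (i) uses neither the convexity nor the boundedness of $F$. It therefore covers the nonconvex dynamics of [15] as well.

**Example 3.6.** If $X$ is separable and reflexive, the weak\* closure of a convex set is its norm closure. Since $E_F$ is norm closed, (iv) then means that $K\subset E_F$. In particular, $0\notin K$.

Now let $X=c_0$ and $F=\mathbb B$. The convex set $\{\xi\in\ell_1:\xi\ge0,\ \sum_i\xi_i=1\}$ lies in the dual sphere, and its weak\* closure is

$$K=\Big\{\xi\in\ell_1:\ \xi\ge0,\ \sum_i\xi_i\le1\Big\}.$$

So there is a target $\Omega\ne c_0$ with $\partial_Cd_\Omega=K$ outside $\Omega$. Every point is then Clarke critical for $d_\Omega$.

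**Remark 3.7.** Let $F$ be a body, and let $x$ belong to the $G_\delta$ set of Theorem 3.4. If $T(x)=g(x-y)$ for some $y\in\Omega$, then $\sigma_K=T^+(x;\cdot)\le g^+(x-y;\cdot)$, so that $K\subset\partial g(x-y)\subset E_F$. Thus, whenever $K\not\subset E_F$, the infimum defining $T$ is attained at no point of this set.

## 4. Minimal time problems with maximal subdifferential

In this section $F$ is a body, and we study equality in (4).

**The case when $F$ is prescribed.**

**Theorem 4.1.** *Let $F$ be a body in $X$. If $F$ is not octahedral, then for every target the set $\{x\in X:\partial_CT(x)=-F^\circ\}$ is closed and nowhere dense. If $X$ is separable, the following assertions are equivalent:*

(i) *$F$ has a saturated target;*

(ii) *$F$ is octahedral;*

(iii) *the boundary of $F^\circ$ contains a convex set which is weak\* dense in $F^\circ$.*

**Proof.** For $K=-F^\circ$ we have $\sigma_K(x)=\rho_F(-x)$, so (O) says exactly that $F$ is octahedral. The equivalences thus follow from Theorem 3.4.

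The set in the first statement is closed by (4) and the upper semicontinuity of $T^\circ(\cdot\,;h)$. Suppose that it contains a nonempty open set $V$. Since $T$ vanishes on $\Omega$ and $F^\circ\ne\{0\}$, the set $U:=V\setminus\Omega$ is nonempty. By Proposition 3.1, $F$ is octahedral. $\square$

The theorem yields saturated targets for the usual norms of $\ell_1$, $L_1[0,1]$ and $C[0,1]$. It also applies to the Hardy space $H^1$, whose norm is both octahedral and Gâteaux smooth [11, p. 120].

Recall that $X$ has the *Daugavet property* if $\|I+R\|=1+\|R\|$ for every rank-one operator $R$ on $X$. By [17, Lemma 2.2], this holds if and only if for all unit vectors $h\in X$, $\ell\in X^*$ and all $\delta>0$ there is $v\in\mathbb B$ with $\langle\ell,v\rangle\ge1-\delta$ and $\|h+v\|\ge2-\delta$. By [17, Lemma 2.8], one can then also require that $\|e+v\|\ge(1-\delta)(\|e\|+1)$ for all $e$ in a prescribed finite-dimensional subspace. A Gâteaux smooth space with this property is constructed in [10].

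**Corollary 4.2.** *A separable Banach space $X$ has the Daugavet property if and only if, for every unit vector $\ell\in X^*$ and every $\varepsilon>0$, the ball $\mathbb B$ has a saturated target $\Omega$ with*

$$\{\ell\le-\varepsilon\}\subset\Omega\subset\{\ell\le\varepsilon\}.$$

**Proof.** Assume the Daugavet property. In the proof of Lemma 3.2, with $F=\mathbb B$ and $K=\mathbb B^*$, we can choose $v_n$ so that in addition $\langle\ell,v_n\rangle\ge1-1/n$. Insert $\ell$ as the first term of $(\mu_j)_j$ and apply Proposition 3.3 with $Y=X$.

Conversely, fix unit vectors $h$, $\ell$ and $\delta\in(0,1)$, and let $\Omega$ correspond to $\varepsilon=1$. For $M>1$, apply Proposition 3.1 on $U=\{\ell>M\}$. We obtain $v\in\mathbb B$, $x\in U$ and $r>0$ such that

$$\|h+v\|\ge2-\delta,\qquad x-rv\in\Omega,\qquad r<d_\Omega(x)+1\le\langle\ell,x\rangle+2 .$$

Since $r\langle\ell,v\rangle\ge\langle\ell,x\rangle-1$, it follows that $\langle\ell,v\rangle\ge(M-1)/(M+2)$. This exceeds $1-\delta$ for large $M$. $\square$

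**The case when $F$ may be chosen.**

We call a body $F$ *smooth* if $\rho_F$ is Gâteaux differentiable on $X\setminus\{0\}$. Smooth octahedral norms were constructed by Cobollo and Hájek [8] on every space, separable or not, which has a smooth norm and a complemented copy of $\ell_1$. We shall need the following smoothing result for bodies that may be asymmetric.

**Lemma 4.3.** *If a separable Banach space contains an octahedral body $F$, then it contains a smooth octahedral body, which is symmetric if $F$ is.*

**Proof.** Apply Lemma 3.2 to $K:=-F^\circ$. After adding rational convex combinations, we may assume that $(\mu_j)_j$ is weak\* dense in $K$. Put

$$\nu(x):=\Big(\sum_j2^{-j}\langle\mu_j-\mu_1,x\rangle^2\Big)^{1/2}.$$

If $\nu(x)=0$, then $g(x)+g(-x)=0$, and so $x=0$. Thus $\nu$ is a continuous norm given by an inner product, and it is differentiable on $X\setminus\{0\}$. By dominated convergence, $\nu(v_n)\to0$.

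Let $(x_i)_i$ be dense in $\mathbb B$ and let $K\subset C\mathbb B^*$. On $K$, the function

$$\psi(\mu):=1+\sum_i2^{-i}\big(C^2-\langle\mu,x_i\rangle^2\big)$$

is weak\* continuous and strictly concave, with values in $[1,1+C^2]$. Define

$$\tilde g(x):=\max_{\mu\in K}\big(\langle\mu,x\rangle+\psi(\mu)\nu(x)\big).$$

This function is sublinear, it is even if $K=-K$, and $g\le\tilde g\le g+(1+C^2)\nu$. Hence $\tilde F:=\{x:\tilde g(-x)\le1\}$ is a body, symmetric if $F$ is.

Let $x\ne0$. By strict concavity the maximum defining $\tilde g(x)$ is attained at a unique $\bar\mu\in K$. Fix $h\in X$ and let $\mu(t)$ be a maximizer at $x+th$. Every weak\* cluster point of $\mu(t)$ as $t\downarrow0$ is a maximizer at $x$, so $\mu(t)\to\bar\mu$ weak\*. Consequently,

$$\frac{\tilde g(x+th)-\tilde g(x)}t\le\langle\mu(t),h\rangle+\psi(\mu(t))\frac{\nu(x+th)-\nu(x)}t\longrightarrow\langle\bar\mu+\psi(\bar\mu)\nu'(x),h\rangle .$$

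The directional derivative of $\tilde g$ at $x$ is sublinear and is majorized by a continuous linear functional, so it equals that functional. Thus $\tilde F$ is smooth.

Finally, for all $h\in X$ and all $j$,

$$\liminf_{n\to\infty}\tilde g(h+v_n)\ge\langle\mu_j,h\rangle+\psi(\mu_j)\nu(h)+1 .$$

Taking the supremum over $j$ gives $\liminf_n\tilde g(h+v_n)\ge\tilde g(h)+1$. Also $\limsup_n\tilde g(v_n)\le1$, so $\tilde g(v_n)\to1$. The vectors $-v_n/\tilde g(v_n)\in\tilde F$ therefore show that $\tilde F$ is octahedral. $\square$

**Theorem 4.4.** *Let $X$ be a Banach space. Then the following assertions hold:*

(i) *Some body in $X$ has a saturated target if and only if $X$ is not reflexive.*

(ii) *Some symmetric body in $X$ has a saturated target if and only if $X$ contains an isomorphic copy of $\ell_1$.*

*If $X$ is separable, both assertions remain true with "smooth body" in place of "body".*

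**Proof.** *Necessity.* A body $F$ with a saturated target is octahedral by Theorem 4.1. If $F$ is symmetric, then $\rho_F$ is an equivalent octahedral norm, and $X$ contains $\ell_1$ by Godefroy's theorem.

For general $F$, define closed separable subspaces $Z_0=\{0\}\subset Z_1\subset\cdots$ as follows. Fix a countable dense subset of $Z_k$. For each of its finite subsets $H$ and each $\varepsilon=1/n$, choose a vector $v$ as in Definition 2.2(ii). Let $Z_{k+1}$ be the closed span of $Z_k$ and these vectors. Since $\rho_F$ is Lipschitz, $F\cap Z$ is an octahedral body in $Z:=\operatorname{cl}\bigcup_kZ_k$. Lemma 3.2 provides $(\mu_j)_j\subset Z^*$ and a bounded sequence $(v_n)_n\subset Z$ such that $\sup_j\mu_j=g$ on $Z$ and $\langle\mu_j,v_n\rangle\to1$ for every $j$. If $X$ were reflexive, $(v_n)_n$ would have a weak cluster point $w\in Z$. Then $\langle\mu_j,w\rangle=1$ for all $j$, and $g(-w)=-1$. This is impossible because $g\ge0$.

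*Sufficiency.* In each case we shall find a sequence $(v_n)_n$, with closed span $Y$, and a bounded sequence $(\mu_j)_j\subset X^*$ such that $p:=\sup_j\mu_j$ satisfies

$$p(y)\ge\|y\|\ \ (y\in Y),\qquad p(v_n)\le1\ \ (n\in\mathbb N),\qquad\lim_{n\to\infty}\langle\mu_j,v_n\rangle=1\ \ (j\in\mathbb N). \tag{9}$$

Let us see that this suffices. With $C:=\sup_j\|\mu_j\|$ we have, for $x\in X$ and $y\in Y$,

$$p(x)\ge\|y\|-C\|x-y\|\ge\|x\|-(1+C)\|x-y\|.$$

So the continuous sublinear function $s:=p+(1+C)d_Y$ majorizes the norm. Therefore $F:=\{x:s(-x)\le1\}$ is a body with $g=s$, and $v_n\in Y\cap(-F)$. Proposition 3.3 gives a saturated target for $F$. If $p$ is even, then $F$ is symmetric.

Suppose first that $X$ is not reflexive. By a theorem of Pełczyński [19], $X$ contains a bounded basic sequence on which some continuous linear functional is bounded below by a positive constant. After rescaling, we obtain a basic sequence $(v_n)_n\subset\mathbb B$ and $\xi\in X^*$ with $\langle\xi,v_n\rangle=1$ for all $n$. Let $P_m$ be the basis projections of $Y$, and let $(\eta_i)_i$ be weak\* dense in the unit ball of $Y^*$. The functionals

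$$y\mapsto\langle\eta_i,P_my\rangle+\langle\xi,y-P_my\rangle\qquad(i,m\in\mathbb N)$$

form a bounded subset of $Y^*$. Let $(\mu_j)_j$ enumerate norm-preserving extensions of them to $X$. At $v_n$, the displayed functional takes the value $\langle\eta_i,v_n\rangle\le1$ if $n\le m$, and the value $1$ if $n>m$. Letting $m\to\infty$ shows that $p(y)\ge\sup_i\langle\eta_i,y\rangle=\|y\|$ on $Y$. Thus (9) holds.

Suppose now that $(v_n)_n\subset\mathbb B$ is equivalent to the unit vector basis of $\ell_1$. To make $p$ even we use a minimality argument, in the spirit of the octahedral renormings in [12, 16]. Put

$$\Delta:=\{-1,1\}^{\mathbb N},\qquad\Delta_+:=\{\omega\in\Delta:\omega_1=1\},\qquad\pi(\mu):=(\langle\mu,v_n\rangle)_n .$$

By the Hahn-Banach theorem, $\pi$ maps some weak\* compact subset of $X^*$ onto $\Delta_+$. By compactness and Zorn's lemma there is a minimal such set $\Lambda_+$. Put $\Lambda:=\Lambda_+\cup(-\Lambda_+)$, so that $\pi(\Lambda)=\Delta$. If a weak\* closed set $\Lambda'\subset\Lambda$ is mapped onto $\Delta$, then $\Lambda'\cap\Lambda_+$ and $(-\Lambda')\cap\Lambda_+$ are both mapped onto $\Delta_+$. By minimality, $\Lambda'=\Lambda$.

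The sequences which are eventually equal to $1$ form a countable dense subset of $\Delta$. Choose a preimage in $\Lambda$ for each of them, and enumerate these preimages as $(\mu_j)_j$. Their weak\* closure is mapped onto $\Delta$, so it is $\Lambda$. Hence $p=\sigma_\Lambda$ is even. Moreover,

$$p\Big(\sum_na_nv_n\Big)=\sum_n|a_n|\ge\Big\|\sum_na_nv_n\Big\|\quad\text{for all }(a_n)_n\in\ell_1,$$

and (9) holds again.

The last statement follows from Lemma 4.3 and Theorem 4.1. $\square$

**Example 4.5.** In $c_0$ consider

$$F:=\{x:\ x_i-2x_m\le1\ \text{ whenever }i\le m\}.$$

The function $g(x)=\sup_{i\le m}(2x_m-x_i)$ lies between $\|x\|$ and $3\|x\|$, so $F$ is a body. The vectors $v_n=e_1+\dots+e_n$ satisfy $g(v_n)=1$, and each functional $x\mapsto2x_m-x_i$ equals $1$ at $v_n$ for $n\ge m$. By Proposition 3.3, $F$ has a saturated target. By Theorem 4.4(ii), no symmetric body in $c_0$ has one.

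**Remark 4.6.** In Theorem 4.4(ii) equality in (4) can be obtained at every point of $X$. Take the function $u$ from the proof of Proposition 3.3 and use the target $\{u=0\}$. By (7) and the intermediate value theorem, its distance function for the norm $s$ is $|u|$. Equality in (4) holds on the dense open set $\{u\ne0\}$, and hence everywhere by upper semicontinuity.

**Remark 4.7.** Gâteaux smoothness cannot be replaced by Fréchet smoothness in the last statement of Theorem 4.4. Let $F$ be an octahedral body in a separable space, and take $(v_n)_n$ from Lemma 3.2 with $K=-F^\circ$. Then $g(h+tv_n)\to g(h)+t$ for all $h\in X$ and $t>0$. It follows that $\langle g'(h),v_n\rangle\to1$ whenever $g$ is Fréchet differentiable at $h$. If this were so for all $h\ne0$, the derivatives $g'(h)$ would be norm dense in $E_F$ by the Brøndsted-Rockafellar theorem [20, Theorem 3.17]. We would get $\langle\xi,v_n\rangle\to1$ for every $\xi\in E_F$. But $E_F$ contains a negative multiple of each of its elements.

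## 5. Applications to location problems

We finish with the generalized Fermat-Torricelli problem of [15, Section 5], in the case where all the dynamics equal $\mathbb B$:

$$\min_{x\in\Omega_0}S(x),\qquad S(x):=\sum_{i=1}^nd_{\Omega_i}(x). \tag{10}$$

The optimality conditions in [15] are derived, under a well-posedness assumption, from the inclusion

$$0\in\partial_CS(\bar x)+N^C_{\Omega_0}(\bar x), \tag{11}$$

where $N^C_{\Omega_0}$ is the Clarke normal cone. We show that in separable spaces with an octahedral norm this inclusion typically carries no information.

Let $\mathrm{CL}(X)$ be the set of all targets with the *Wijsman topology*, that is, the topology of pointwise convergence of distance functions. If $X$ is separable, $\mathrm{CL}(X)$ is a Polish space [1].

**Theorem 5.1.** *Let $X$ be separable and $n\ge1$. The following assertions are equivalent:*

(i) *the norm of $X$ is octahedral;*

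(ii) *for all $(\Omega_1,\dots,\Omega_n)$ in a dense $G_\delta$ subset of $\mathrm{CL}(X)^n$, one has $\partial_CS(x)=n\mathbb B^*$ at every $x\in X$;*

(iii) *for some targets $\Omega_1,\dots,\Omega_n$, one has $\partial_CS=n\mathbb B^*$ on a nonempty open set.*

**Proof.** (i) $\Rightarrow$ (ii). For a nonempty open set $V\subset X$, $h\in X$ and $k\in\mathbb N$, let $\mathscr W(V,h,k)$ be the set of $n$-tuples of targets such that

$$S(x+th)-S(x)>nt\big(\|h\|-\tfrac1k\big)\quad\text{for some }x\in V,\ t\in(0,\tfrac1k).$$

This set is open. We show that it is dense. Since finite sets are dense in $\mathrm{CL}(X)$, it is enough to approximate a tuple of finite targets $\Omega_i$, with distance functions $d_i$, on a given finite set $Z\subset X$.

Choose $x\in V\setminus\bigcup_i\Omega_i$ and $0<\eta<\min_id_i(x)$, and put $r_i:=d_i(x)-\eta$. Take $t\in(0,1/k)$ with $2t\|h\|\le\eta$, and $0<\delta<\min\{\eta,t/k\}$. Octahedrality, applied to the vectors $(z-x)/r_i$, gives $v\in\mathbb B$ such that

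$$\|z-x+r_iv\|\ge\|z-x\|+r_i-\delta\quad\text{for all }z\in Z\cup\{x+th\}\text{ and all }i.$$

Let $d_i'$ be the distance function of $\Omega_i':=\Omega_i\cup\{x-r_iv\}$. Since $\|z-x\|+d_i(x)\ge d_i(z)$, we have $d_i-2\eta\le d'_i\le d_i$ on $Z$. Moreover $d_i'(x)\le r_i$, while

$$d_i'(x+th)\ge\min\{d_i(x)-t\|h\|,\ r_i+t\|h\|-\delta\}=r_i+t\|h\|-\delta .$$

Hence $(\Omega_1',\dots,\Omega_n')\in\mathscr W(V,h,k)$. As $\eta$ can be taken arbitrarily small, density follows.

Now intersect the sets $\mathscr W(V,h,k)$ over $V$ in a countable base, $h$ in a countable dense set, and $k\in\mathbb N$. For a tuple in this dense $G_\delta$ set, $S^\circ(x;h)\ge n\|h\|$ for all $x$ and all such $h$. Since $S$ is Lipschitz with constant $n$, we conclude that $S^\circ(x;\cdot)=n\|\cdot\|$ for every $x$.

The implication (ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). On the given open set, $n\|h\|=S^\circ(x;h)\le\sum_id_{\Omega_i}^\circ(x;h)$, and each summand is at most $\|h\|$. Thus $\partial_Cd_{\Omega_1}=\mathbb B^*$ there, and the norm is octahedral by Theorem 4.1. $\square$

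For $n=1$, the theorem says that the genericity result of Borwein and Wang [5] has an analogue for distance functions in precisely those separable spaces whose norm is octahedral. In such a space, for instance in $C[0,1]$ or in the smooth space $H^1$, a typical choice of the targets $\Omega_1,\dots,\Omega_n$ makes (11) hold at every feasible point of (10), whatever the closed constraint set $\Omega_0$.
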